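# Optimal Budget Allocation in Crowd Labeling with Rational Beta Priors Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lin and Zhou model budget allocation in crowd labeling as a Bayesian Markov decision process (MDP). They turn to an approximate policy because dynamic programming visits exponentially many states. A large state space, however, does not by itself rule out an efficient optimal policy. We rule one out, unless P = PSPACE, in their simplest setting: binary labels, homogeneous noiseless workers, unit costs and independent Beta priors. Suppose the prior parameters and a gap $\gamma$ are rationals written in binary, and the budget is written in unary. Then it is PSPACE-complete to distinguish whether labeling a given instance first is optimal or loses at least $\gamma$ in expected accuracy. This holds even when the budget is at most the number of instances. The hard inputs have instance-specific, highly concentrated priors with non-integer parameters, and exponentially small gaps, so the result concerns exact optimization.

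## 1 Introduction

A requester who buys labels from a crowd must decide, after each answer, which data instance deserves the next label. Chen, Lin and Zhou [1] cast this problem as a finite-horizon Bayesian MDP. They characterize the optimal policy by dynamic programming (DP), observe that DP takes exponential time, and propose the optimistic knowledge gradient as a substitute. Later work has supplied upper bounds on the optimal accuracy and further approximate policies [7, 16]. A basic question is left: *can the optimal policy itself be run efficiently?*

There are reasons to hope so. The instances are independent, and an instance does not change while others are labeled. All labels cost the same, each posterior has two parameters, and the objective is a sum over instances. With an infinite discounted horizon, such structure leads to an optimal index policy despite the exponential state space [3, 15].

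We show that for general rational Beta priors the finite-budget problem is as hard as any problem solvable in polynomial space. The obstacle to a proof is that a reduction controls only the budget and two numbers per instance. It cannot correlate instances, prescribe the order in which they are labeled, or hide an observation until a later time. All of these effects must come from competition for the budget.

The paper makes three contributions: (1) we prove PSPACE-completeness for the basic model with rational Beta priors; (2) we obtain it from a simple game in which a player divides steps among fair random walks; (3) we carry the hardness of computing the optimal value over to heterogeneous workers and multi-class labeling.

Section 2 states the main theorem. Section 3 passes from labels to random walks. Section 4 evaluates a quantified formula in a game with a prescribed order of play, and Section 5 makes that order optimal when it is no longer prescribed. Extensions, related works and conclusions follow in Sections 6 to 8. Proofs are in the appendix.

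## 2 Binary Labeling and the Complexity of the Optimal Policy

There are $K$ instances with independent soft-labels $\theta_i\sim\mathrm{Beta}(a_i,b_i)$. Instance $i$ is positive when $\theta_i\ge 1/2$. In each of $T$ rounds a policy selects an instance $i$ and receives a label, which is $+1$ with probability $\theta_i$ and $-1$ otherwise. The label adds one to $a_i$ or to $b_i$, respectively. Put
$$I(a,b)=\Pr(\mathrm{Beta}(a,b)\ge 1/2),\qquad h(p)=\max(p,1-p).$$
Under the Bayes rule for aggregating labels, the expected number of correctly classified instances is [1]
$$\mathrm{Acc}=\mathbb E\sum_{i=1}^K h\big(I(a_i^T,b_i^T)\big).$$
Let $V$ be its maximum over all policies, and $V_1$ its maximum over policies that select instance 1 first.

**First Label.** The input consists of rationals $a_i,b_i\ge1$ and $\gamma>0$ in binary, and $T\ge 1$ in unary. It is promised that either $V_1=V$ or $V_1\le V-\gamma$. Decide which holds.

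**Theorem 2.1.** *First Label is PSPACE-complete under polynomial-time many-one reductions, even for $T\le K$.*

**Corollary 2.2.** *For the same priors and budgets, the following tasks are PSPACE-hard under polynomial-time Turing reductions:*

1. *returning an optimal action for a given state and remaining budget, however ties are broken;*
2. *computing $V$ within $2^{-p}$, with $p$ given in unary.*

In particular, unless P = PSPACE, no polynomial-time index is optimal for all these priors. This holds even if the index may depend on the remaining budget and on all the other instances.

## 3 Labeling as a Game of Random Walks

### 3.1 The Walk Game

The *walk game* has $K$ independent walks with real starting points $y_i$ and weights $w_i\ge1$. In each of $T$ rounds the player selects a walk, which takes a fair $\pm1$ step. The objective is $\mathbb E\sum_i w_i|X_i|$, where $X_i$ is the final position of walk $i$. Reading labels as steps identifies the policies of this game with those of Section 2.

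**Proposition 3.1.** *Let $\bar w$ bound all $w_i$ and $|y_i|$, let $R=T+K+\bar w$, and let $Q\ge6R^2$. Set*
$$a_i=\tfrac12\big(Q^2/w_i^2+y_i\big),\qquad b_i=\tfrac12\big(Q^2/w_i^2-y_i\big).$$
*Then $a_i,b_i\ge 1$, and every policy satisfies*
$$Q\sqrt{2\pi}\,\big(\mathrm{Acc}-K/2\big)=\mathbb E\sum_i w_i|X_i|+O(R^7/Q^2),$$
*with an absolute implied constant.*

Write $\varphi_i(y)=w_i|y|-y^2$, and call $\mathbb E\sum_i[\varphi_i(X_i)-\varphi_i(y_i)]$ the *gain* of a policy. Each step adds one to $\mathbb E\sum_iX_i^2$. Hence the objective equals the gain plus the constant $T+\sum_iw_i|y_i|$. A step of walk $i$ from $y$ has expected gain
$$w_i(1-|y|)_+-1.\tag{1}$$

### 3.2 Fillers, Jobs and Boxes

Fix $n\ge1$. For $k=0,\dots,n+1$ put
$$m_k=n+3-k,\qquad x_k=m_k-\tfrac12,\qquad \lambda_k=\cos\frac{\pi}{2x_k},$$
and let $\delta=x_0^{-2}<1/12$. We use three kinds of walks, with parameters $\rho,r\in[0,1]$. Each has two *retirement points* and is *retired* once it has reached one of them.

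- A **filler** with reward $\rho$ has $y=0$, $w=1+\delta\rho$ and retirement points $\pm1$. Its first step gains $\delta\rho$.

- A **job of type $k$** with reward $r$ has $y=x_k$, $w=2m_k+2\delta r$ and retirement points $\pm(x_k+1)$. An *attempt* starts at $\pm x_k$. With probability $1/2$ it *succeeds*, meaning that the walk retires in one step. Otherwise it lasts until the walk is next at $\pm x_k$, and the job remains available. An attempt has expected gain $\delta r$. We write $D_k$ for its duration.

- A **box** with opening reward $\rho$ and content reward $r$ has $w=2+\delta(\rho+\rho')$ and $y=(1+\delta\rho')/w\in(0,1)$, where $\rho'=r-\rho/2$. Its retirement points are $y+1$ and $y-2$. By (1), steps from $y$ and $y-1$ have expected gains $\delta\rho$ and $\delta\rho'$.

The first step of a box *opens* it. With equal probabilities the box retires or moves to $y-1$. In the second case we say that it contains a **small job**. An attempt on a small job is a step from $y-1$, followed by a second step if the first leads to $y$. Its expected gain is $\delta r$, and its outcomes are as follows.

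| Probability | Duration | Small job |
|---|---|---|
| $1/2$ | 1 | retires |
| $1/4$ | 2 | retires |
| $1/4$ | 2 | remains |

**Lemma 3.2.** *We have $\mathbb ED_k=m_k$. For all integers $s\ge0$,*
$$\frac{\lambda_k^s}{2x_k}\le\Pr(D_k>s)\le\lambda_k^s,\qquad \Pr(D_{n+1}>s)=2^{-s}.$$

## 4 Encoding Quantifiers in a Relay Game

We reduce from quantified subset sum, which is PSPACE-complete [14]. Given positive integers $v_1,\dots,v_n,v$ in binary and quantifiers $\mathsf Q_j\in\{\exists,\forall\}$, it asks for the truth value of
$$\Phi:\qquad \mathsf Q_1z_1\in\{0,1\}\ \cdots\ \mathsf Q_nz_n\in\{0,1\}:\quad\sum_jv_jz_j=v .$$
Throughout, "polynomial" refers to the length of $\Phi$.

Take $N=4n$ boxes, arranged in $n$ *blocks* of four. Let $\sigma_j\subseteq\{1,2,3,4\}$ record which boxes of block $j$ contain a small job. For an integer $G$ to be chosen, put $t_k=kG$ for $0\le k\le n$, and let $L=40n$.

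There is one job of type $0$ and one of type $n+1$. For $1\le k\le n$ there are between $G+1$ and $2G+1$ jobs of type $k$. Every job, small or not, has a *bonus*, which may be negative.

In the *relay game* a clock $t$ starts at 0. Each attempt pays the bonus of its job and advances the clock by its duration. The player maximizes the expected total bonus, subject to the following order of play.

1. **Stage 0.** The player attempts the type-0 job once, or passes.
2. **Stage $k=1,\dots,n$.** Block $k$ is opened, which takes no clock time. While $t<t_k$, the player must attempt type-$k$ jobs. If then $t=t_k$, the player may make one more such attempt.
3. **Last stage.** If $t=t_n$, the player may attempt the type-$(n+1)$ job once. Afterwards the player may attempt small jobs while $t\le t_n+L$.

Let $W_{\rm att}$ and $W_{\rm pass}$ be the optimal values under the two choices in stage 0.

### 4.1 Testing the Equation

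Let $F(t,\sigma)$ be the optimal expected bonus from small jobs alone, starting at clock $t$. The optional attempts at time $t_n$ depend on
$$S(\sigma)=F(t_n,\sigma)-\mathbb EF(t_n+D_n,\sigma),$$
$$S'(\sigma)=\mathbb EF(t_n+D_{n+1},\sigma)-\mathbb EF(t_n+D_n,\sigma).$$
Neither quantity depends on $G$.

Given thresholds $Y,Y'$, let $f_n(\sigma)$ be the indicator that $S(\sigma)\le Y$ and $S'(\sigma)\le Y'$. Put $\nu_k=8$ if $\mathsf Q_k=\exists$ and $\nu_k=9$ otherwise. Define recursively
$$f_{k-1}(\sigma_1,\dots,\sigma_{k-1})=\mathbf 1\Big\{\sum_{\sigma_k}f_k(\sigma_1,\dots,\sigma_k)\ge\nu_k\Big\}.\tag{2}$$

**Proposition 4.1.** *In polynomial time one can compute positive bonuses for the small jobs and integers $Y,Y'$ such that $S$ and $S'$ are integer-valued and $f_0$ is the truth value of $\Phi$.*

### 4.2 Evaluating the Quantifiers

Each stage performs one step of (2). A long stage almost forgets when it began, in the sense that its exit time has nearly the same law after a short delay. Its number of successes does remember the delay.

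We give a limited number of jobs in each stage a slightly higher bonus. A delay makes it more likely that one of them is left for the optional attempt. The value of that event is a clipped function of the advantage of the optional attempt, and the clipping supplies the threshold in (2).

**Proposition 4.2.** *In polynomial time one can construct a relay game with polynomial $G$, and a rational $\Gamma\in(0,1]$, such that $W_{\rm att}-W_{\rm pass}\ge\Gamma$ if $\Phi$ is true and $W_{\rm att}-W_{\rm pass}\le-\Gamma$ if $\Phi$ is false.*

## 5 Enforcing the Order of Play

We now remove the prescribed order. Steps spent on jobs displace fillers, so the fillers put a convex price on time. This price gives each job type a deadline, and types with heavier tails are played first. A very long attempt also makes it regrettable to have opened a box. We tune this regret so that block $k$ stays closed until type $k-1$ is finished.

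### 5.1 The Job Game

Let $Z\ge1$ be a rational upper bound on twice the sum of the absolute bonuses of all jobs, including the $N$ possible small jobs. Put
$$t_e=t_n+L+2,\qquad C=\frac{4x_0\,2^{t_n+N}}{1-\lambda_0},\qquad q_k=\Pr(D_k>H+N).$$
Here $H>t_e$ is an integer large enough that
$$\max\Big\{q_0,\ \max_{0\le k\le n}\frac{q_{k+1}}{q_k}\Big\}\le\frac{\Gamma}{24(t_n+1)NCZ}.\tag{3}$$
A polynomial $H$ suffices by Lemma 3.2, because $1-\lambda_0$ and $1-\lambda_{k+1}/\lambda_k$ are $\Omega(n^{-3})$. Set
$$\zeta=q_{n+1},\qquad \kappa=\frac{\zeta q_{n-1}}{16NZ},\qquad \eta_j=\frac{2\kappa Z}{q_{j-1}}\quad(1\le j\le n).$$
Then $2\kappa Z\le\eta_1\le\dots\le\eta_n=\zeta/(8N)$.

A box of block $j$ has opening reward $1-\eta_j$. For a set $B$ of boxes, $\eta(B)$ denotes the sum of the corresponding numbers $\eta_j$.

The *price list* consists of $t_e+N$ zeros, then $H-t_e$ copies of $\zeta$, and then infinitely many ones. Let $\tilde c(s)$ be the sum of its first $s$ entries, and put
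$$J(t,B)=\tilde c(t+|B|)+\text{(sum of the opening rewards of the boxes outside }B).$$

A type-$k$ job has reward $r_k+\kappa\cdot\text{bonus}$, with $r_k$ chosen below. A small job has reward $\kappa\cdot\text{bonus}$.

In the *job game* the player may at any time open a box, attempt any available job, or stop. Only attempts advance the clock. If play stops at clock $t$ with open set $B$, the payoff is
$$\text{(total reward of the attempts)}-J(t,B)+\frac\zeta8\,\mathbf 1\{t>H\text{ and some small job was attempted}\}.$$
We call the last term the *refund*. It accounts for attempts that a policy in the walk game may leave unfinished.

### 5.2 Time Windows

Merge the $N$ opening rewards into the price list in increasing order, and let $c(t)$ be the sum of the first $t+N$ entries. Thus $c$ is convex and vanishes up to $t_e$. Its increments equal $\zeta$ from there to $H$, are at least $1/2$ after $H$, and equal 1 after $H+N$.

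Put $t_{-1}=0$ and $t_{n+1}=t_n$. The *window* of type $k$ is $[t_{k-1},t_k]$. The window of small jobs is $[t_n,t_n+L]$, and that of stopping is $[t_n,\infty)$.

Given a function $U$, define the *slack* of an attempt with duration $D$ at clock $t$ as
$$U(t)-\mathbb EU(t+D)+\mathbb Ec(t+D)-c(t)-r,$$
where $r=r_k$ for type $k$ and $r=0$ for a small job. The slack of stopping is $U(t)$.

**Proposition 5.1.** *In polynomial time one can compute $r_k\in[q_k/2,1/2]$ and a function $U$ vanishing on $[t_n,\infty)$ such that every slack is zero inside its window and at least $\zeta/4$ outside it.*

In particular, all rewards lie in $[0,1]$.

**Proposition 5.2.** *In the job game, the best expected payoff among strategies whose first move attempts the type-0 job lies in*
$$\big[\,U(0)+\kappa(W_{\rm att}-\Gamma/10),\ \ U(0)+\kappa W_{\rm att}\,\big].$$
*The same holds for the remaining strategies with $W_{\rm pass}$ in place of $W_{\rm att}$. Both lower bounds are achieved by strategies that respect all windows.*

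### 5.3 Returning to a Hard Budget

Let $\bar w=2m_0+1$, and choose a polynomial $T\ge H+N$ with
$$\frac{\bar w\,(t_n+1)\,\lambda_0^{T-N-t_e}}{1-\lambda_0}\le\frac{\delta\kappa\Gamma}{10}.\tag{4}$$
Form a walk game from the jobs and boxes above and from $T$ fillers, whose rewards are the first $T$ entries of the price list. Walk 1 is the type-0 job.

Let $c_*$ be $\tilde c(T)$ plus the sum of all opening rewards. Define the *score* of a policy as
$$\big(\text{gain}/\delta-c_*-U(0)\big)/\kappa .$$

**Proposition 5.3.**

1. *Some policy has score at least $W_{\rm pass}-\Gamma/5$. Some policy that starts with walk 1 has score at least $W_{\rm att}-\Gamma/5$.*
2. *Suppose a policy begins, whatever the outcomes, with a fixed list of $s\ge0$ distinct fillers. If $s<T$, suppose it next selects a fixed walk $i$ that is not an untouched filler. If $i=1$, its score is at most $W_{\rm att}$. If $i\ne1$ or $s=T$, its score is at most $\max\{W_{\rm pass},W_{\rm att}-\Gamma\}$.*

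Theorem 2.1 follows by combining Propositions 3.1, 4.2 and 5.3.

## 6 Extensions

The richer models of [1] contain the basic model as a limiting case.

**Corollary 6.1.** *With rational prior parameters in binary, and $T$ and $p$ in unary, computing the optimal value within $2^{-p}$ is PSPACE-hard in each of the following settings:*

1. *one-coin heterogeneous workers with independent Beta priors on their reliabilities;*
2. *any fixed number of classes, at least two, with independent Dirichlet priors.*

## 7 Related Works

Hu and Frazier [7] bound the optimal accuracy by Lagrangian relaxation and derive an index policy. Zhang and Frazier [16] treat a batched version with many instances. The frequentist counterpart is the thresholding bandit with aggregate regret [10, 13]. We know of no published computational lower bound for the MDP of [1].

The closest hardness result is due to Madani, Lizotte and Greiner [8]. They study selecting the best of several coins under a budget, and show that this problem is in PSPACE and NP-hard. Their reduction uses unequal costs and priors supported on $\{0,1\}$, and they leave unit costs and unimodal priors open; see [5] for a recent account. Our objective differs from theirs, but our result has unit costs and unimodal priors, and its lower bound matches its upper bound.

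PSPACE-hardness is known for restless bandits [12], where unplayed arms move. It is also known for variants of stochastic knapsack [2], and for cost-bounded MDPs [6], where the reduction is also from quantified subset sum. Those reductions can design transition laws or size distributions, which the Beta model does not allow.

Several ingredients are borrowed. Replacing an adversary by chance goes back to Papadimitriou [11]. The potentials $\varphi_i$ and $U$ are forms of Lagrangian pricing [7] and reward shaping [9]. Representing a bit by two incomparable patterns adapts the dual-rail encoding of monotone circuits [4].

## 8 Conclusions and Future Works

Unless P = PSPACE, the dynamic program of [1] cannot be replaced by a polynomial-time exact method for general rational Beta priors. The theorem does not limit approximation to inverse-polynomial accuracy, because its gaps are exponentially small.

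Our boxes need non-integer differences $a_i-b_i$. The complexity for integer parameters, and for a common uniform prior, is not settled here.

## Appendix

### Proof of Proposition 3.1

Let $s=a+b$ and $d=a-b$, with $s\ge1$ and $|d|\le\sqrt s/6$. Under $\theta=(1+\tanh u)/2$, the Beta density becomes proportional to $e^{du}\cosh^{-s}u$. Therefore
$$2I(a,b)-1=\frac{\mathbb E\sinh(d|\xi|/\sqrt s)}{\mathbb E\cosh(d\xi/\sqrt s)},$$
where $\xi$ has density proportional to $\cosh^{-s}(y/\sqrt s)$. The inequalities
$$\max\{u^2/2-u^4/12,\ \min(u^2,|u|)/3\}\le\ln\cosh u\le u^2/2$$
give
$$0\le\cosh^{-s}(y/\sqrt s)-e^{-y^2/2}\le\frac{y^4}{12s}\,e^{-\min(y^2,|y|)/3}.$$
Hence $\mathbb E|\xi|=\sqrt{2/\pi}+O(1/s)$ and $\mathbb E[(1+|\xi|^3)e^{|\xi|/6}]=O(1)$. Expanding $\sinh$ and $\cosh$ yields
$$h(I(a,b))=\frac12+\frac{|d|}{\sqrt{2\pi s}}+O\big((1+|d|)^3s^{-3/2}\big).$$

Along any history of instance $i$ we have $d=X_i$, $|d|\le R$ and $0\le s-Q^2/w_i^2\le T$. Also $Q^2/w_i^2\ge36R^2$, so $a_i,b_i\ge1$ and the expansion applies. On every history, therefore,
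$$Q\sqrt{2\pi}\sum_i\big(h(I(a_i^T,b_i^T))-\tfrac12\big)=\sum_iw_i|X_i|+O(R^7/Q^2).$$
Each label is $+1$ with predictive probability $1/2+O(R^3/Q^2)$. The law of the history is thus within $O(R^4/Q^2)$ in total variation of its law under fair steps. Since $\sum_iw_i|X_i|\le R^3$, the claim follows. ∎

### Proof of Lemma 3.2

Drop the index $k$. Consider the chain on $\{1/2,3/2,\dots,x\}$ that takes fair $\pm1$ steps and stays in place when a step would leave this set. We call it the *attempt chain*. Its excursions from $x$ describe successive attempts, and a stay at $x$ is a success. It has $m$ states and a symmetric transition matrix, so its stationary law is uniform and $\mathbb ED=m$.

For the fair walk killed at $\pm x$, the function $\cos(\pi y/2x)$ is an eigenfunction with eigenvalue $\lambda$. At interior points it lies between $\sin(\pi/2x)\ge1/x$ and 1, and it takes the lower value at $x-1$. Hence the probability of surviving $u$ steps from $x-1$ lies in $[\lambda^u/x,\lambda^u]$. In the same way, from any starting point,
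$$\Pr(\text{the attempt chain avoids }x\text{ at times }0,\dots,u)\le x\lambda^u.\tag{5}$$
For $s\ge1$, $\Pr(D>s)$ is half the probability of surviving $s-1$ steps from $x-1$. The stated bounds follow because $1/2\le\lambda\le1$. For $x=3/2$, each step ends the attempt with probability $1/2$. ∎

### Proof of Proposition 4.1

**The two linear forms.** The outcomes of attempts on small jobs are i.i.d., whichever jobs are chosen, and each retires its job with probability $3/4$. The expected total bonus is therefore $4/3$ times the expected sum of the bonuses of the retired jobs. With positive bonuses it is optimal to take the jobs in decreasing order $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$ and never to stop early.

Ignoring the deadline, let $\psi_r(s)$ be the probability that an attempt on the $r$-th job starts after exactly $s$ steps. The lifetime of a small job is geometric with parameter $1/2$. An attempt on it starts after $2i$ of its own steps with probability $4^{-i}$. Thus
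$$\sum_s\psi_r(s)z^s=\Big(\frac{z/2}{1-z/2}\Big)^{r-1}\frac1{1-z^2/4},\qquad F(t_n+u,\sigma)=\sum_r\mu_{(r)}\sum_{s\le L-u}\psi_r(s).$$
It follows that $S=\sum_r\alpha_r\mu_{(r)}$ and $S'=\sum_r\beta_r\mu_{(r)}$, where
$$\alpha_r=\sum_{s\le L}\psi_r(s)\Pr(D_n>L-s),\qquad \chi_r=\sum_{s\le L}\psi_r(s)2^{s-L},\qquad\beta_r=\alpha_r-\chi_r.$$

The path of $s$ downward moves shows that $\Pr(D_n>s)\ge2^{-s}$. The inequality is strict for $s\ge3$, since the last move may then be upward. As $\psi_r(r-1)>0$, we get $\alpha_r,\beta_r>0$ for $r\le4n$.

Since $2x_n=5$ and $\lambda_n>4/5$, Lemma 3.2 gives
$$\alpha_{r+1}=\sum_{s\le L}\psi_r(s)\sum_{i=1}^{L-s}2^{-i}\Pr(D_n>L-s-i)\le5\alpha_r\sum_{i\ge1}(2\lambda_n)^{-i}<9\alpha_r.$$
The generating function gives $2^L\chi_r=\sum_{0\le i\le L/2}\binom{L-2i}{r-1}$, which lies between $\frac12\binom{L+1}r$ and $\binom{L+1}r$. For $r\le2n-1$ we obtain
$$\frac{\chi_{r+1}}{\chi_r}\ge\frac{L+1-r}{2(r+1)}>9.$$
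Consequently
$$d_r:=\alpha_{r+1}\beta_r-\alpha_r\beta_{r+1}=\alpha_r\chi_{r+1}-\alpha_{r+1}\chi_r>0.$$

**The bonuses.** For $r=2j-1$ put
$$u_j=v_j(\alpha_{r+1}+\beta_{r+1})/d_r,\qquad u_j'=v_j(\alpha_r+\beta_r)/d_r.$$
These numbers are positive and satisfy
$$u_j\alpha_r-u_j'\alpha_{r+1}=-v_j,\qquad u_j\beta_r-u_j'\beta_{r+1}=v_j.\tag{6}$$
Let $M$ be an integer bounding $v$, all $u_j,u_j'$, and all $\alpha_r^{\pm1},\beta_r^{\pm1}$ with $r\le4n$. Put $M_j=M(20nM^2)^{n+1-j}$ for $1\le j\le n+1$. Give the four possible small jobs of block $j$ the bonuses
$$M_j+u_j,\qquad M_j,\qquad M_j,\qquad M_j-u_j'.$$
They are positive and exceed all bonuses in later blocks. Set
$$Y=\sum_jM_j(\alpha_{2j-1}+\alpha_{2j})-v,\qquad Y'=\sum_jM_j(\beta_{2j-1}+\beta_{2j})+v.$$

Let $\sigma_j=\{1,4\}$ encode $z_j=1$, and let $\sigma_j=\{2,3\}$ encode $z_j=0$. We use three facts.

(a) If every block encodes a bit, then (6) gives $S-Y=v-\sum_jv_jz_j=-(S'-Y')$. Hence $f_n=1$ exactly when $\sum_jv_jz_j=v$.

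(b) Suppose $j$ is the first block with $|\sigma_j|\ne2$. In both $S-Y$ and $S'-Y'$, the terms containing $M_j$ sum to at least $M_j/M=20nMM_{j+1}$ in absolute value, with the sign of $|\sigma_j|-2$. The terms containing earlier $M_i$ cancel. The rest has absolute value at most $4nM^2+M+4nMM_{j+1}\le9nMM_{j+1}$. Whatever the later blocks are, $f_n=1$ if $|\sigma_j|\le1$ and $f_n=0$ if $|\sigma_j|\ge3$.

(c) The sorted bonuses of $\{2,4\}$ and $\{3,4\}$ are coordinatewise at most those of either encoding pattern. Those of $\{1,2\}$ and $\{1,3\}$ are at least those of either encoding pattern. Lowering the bonuses in block $k$ in this way can only increase $f_n$, and hence $f_k$.

Suppose the first $k-1$ blocks encode bits. By (b), five values of $\sigma_k$ give $f_k=1$ and five give $f_k=0$. By (c), the sum in (2) is at most 7, exactly 8, or at least 9, according as zero, one or both encoding patterns give $f_k=1$. So (2) applies $\mathsf Q_k$. Downward induction from (a) shows that $f_0$ is the truth value of $\Phi$.

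Finally, multiply the bonuses and $Y,Y'$ by a common denominator of $Y$, $Y'$ and all products of a bonus with an $\alpha_r$ or $\beta_r$. This gives integrality and leaves $f_n$ unchanged. ∎

### Proof of Proposition 4.2

Write $\nabla_kf=\mathbb Ef(t_k+D_k)-f(t_k)$. Fix $1\le k\le n$ and make type-$k$ attempts from clock $t\ge t_{k-1}$. Let $\tau$ be the first clock value that is at least $t_k$, and put
$$P_\ell(t)=\Pr\nolimits_t(\tau=t_k\text{ and fewer than }\ell\text{ attempts have succeeded by then}).$$

**Lemma A.1.** *Let $4\mid G$ and $\varepsilon=2x_0\lambda_0^{G/4}$, and suppose $8m_0^2G\varepsilon\le1$. Then:*

1. *for bounded $\Psi$, the function $f(t)=\mathbb E_t\Psi(\tau)$ satisfies $|\nabla_{k-1}f|\le2\varepsilon\sup|\Psi|$;*
2. *some $\ell\in\{1,\dots,G\}$ satisfies $\nabla_{k-1}P_\ell\ge1/(4m_0^2G)$.*

*Proof.* Write $x=x_k$ and $m=m_k$, and measure time from $t_{k-1}$. Run two attempt chains $\xi,\xi'$ from $x$ with the same coin flips, but freeze $\xi'$ until an independent time $D=D_{k-1}$. Then $\xi\le\xi'$ always, and the chains agree from the first visit of $\xi$ to $x$ at a time at least $D$. By Lemma 3.2 and (5), this visit occurs by time $G/2$ except with probability at most
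$$\Pr(D>G/4)+x\lambda_k^{G/4}\le\varepsilon.$$
This proves part 1.

Let $n_s,n_s'$ count the successes of the two chains up to time $s$, and put $\Lambda=n_{G/2}-n'_{G/2}$. Conditionally on $D$, both
$$\xi_s^2+2mn_s-s\qquad\text{and}\qquad(\xi_s')^2+2mn_s'-(s-D)_+$$
are martingales. Hence
$$2m\,\mathbb E\Lambda=\mathbb E\min(D,G/2)+\mathbb E\big[(\xi_{G/2}')^2-\xi_{G/2}^2\big]\ge1.$$

The sum $\sum_{\ell=1}^GP_\ell(t)$ is the expectation of $\mathbf 1\{\tau=t_k\}\,(G-\text{number of successes})$. If the chains have merged by time $G/2$, this variable for $\xi'$ minus the same variable for $\xi$ equals $\Lambda\mathbf 1\{\xi_G=x\}$. Otherwise the discrepancy is at most $3G/2$.

By coupling with a stationary chain and using (5), the probability that $\xi_G=x$, given the history to time $G/2$, is within $\varepsilon$ of $1/m$. Since $|\Lambda|\le G/2$,
$$\sum_{\ell=1}^G\nabla_{k-1}P_\ell\ge\frac{\mathbb E\Lambda}m-2G\varepsilon\ge\frac1{4m_0^2}.$$
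Part 2 follows. ∎

**The value of a stage.** Choose $\ell_k$ to maximize $\nabla_{k-1}P_\ell$, and call the maximum $A_k$. Stage $k$ receives $\ell_k$ *high* jobs with bonus $p_k$ and $G+1$ *low* jobs with bonus $p_k-\omega_k$, where $\omega_k>0$.

Let $W_k(t)$ be the optimal value on entering stage $k$ at clock $t$, after block $k$ is opened. Let $\overline W_k$ be its average over $\sigma_k$, and let $\overline W_{n+1}$ be the value of the last stage. Put $\Delta_k=\nabla_k\overline W_{k+1}$, which is a function of $\sigma_1,\dots,\sigma_k$.

It is optimal to use high jobs first. Indeed, the sequence of outcomes does not depend on the jobs chosen, and the expected number of attempts on high jobs is twice the expected number of successes on them. Using them first maximizes that number of successes on every path.

The optional attempt is then worth the positive part of $\Delta_k$ plus the next available bonus. Let $B_k(t)$ be the expected bonus of the compulsory attempts, which does not depend on $\sigma$. We obtain
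$$W_k(t)=B_k(t)+\mathbb E_t\Psi(\tau)+P_{\ell_k}(t)\min\{(\Delta_k+p_k)_+,\ \omega_k\},\tag{7}$$
where
$$\Psi(s)=\overline W_{k+1}(s)+\mathbf 1\{s=t_k\}(\Delta_k+p_k-\omega_k)_+.$$

**The induction.** We choose $p_k,\omega_k$ for $k=n,\dots,0$ so that
$$\Delta_k+p_k\ge\omega_k\ \text{ if }f_k=1,\qquad\Delta_k+p_k\le0\ \text{ if }f_k=0.\tag{8}$$
Give the type-$(n+1)$ job the bonus $Y-Y'$. Then $\Delta_n=-Y-\max\{S-Y,S'-Y'\}$. By integrality, (8) holds with $p_n=Y+1$ and $\omega_n=1$.

Given $p_k$ and $\omega_k$, put
$$u=A_k\omega_k/16,\qquad\omega_{k-1}=u/2,\qquad p_{k-1}=-\nabla_{k-1}B_k-(\nu_k-\tfrac34)u.$$
Average (7) over the 16 values of $\sigma_k$ and apply $\nabla_{k-1}$. By (8) and Lemma A.1,
$$\Delta_{k-1}+p_{k-1}=u\Big(\sum_{\sigma_k}f_k-\nu_k+\tfrac34\Big)+e,\qquad|e|\le2\varepsilon\sup|\Psi|.$$
So (8) holds at $k-1$ provided $|e|\le u/4=\omega_{k-1}/2$.

**The choice of $G$.** Let $\Theta_k$ be the maximum of 1 and the absolute bonuses of small jobs and of jobs of type at least $k$. The number $\Theta_n$ does not depend on $G$ and has polynomial bit length. Since $|B_k|\le G\Theta_k$ and $u\le1/16$, we have $\Theta_{k-1}\le3G\Theta_k$.

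Attempts start at distinct clock values in $[0,t_n+L]$, so $|\Psi|\le(nG+L+2)\Theta_k$. Lemma A.1 also gives $\omega_k\ge(128m_0^2G)^{-n}$ for all $k$. It therefore suffices that
$$4\varepsilon\,(nG+L+2)(3G)^n\Theta_n\le(128m_0^2G)^{-n}.$$
This condition also implies the hypothesis of Lemma A.1. It holds for a polynomial $G$, since $\varepsilon=2x_0\exp(-\Omega(G/n^2))$.

Give the type-0 job the bonus $p_0-\omega_0/2$ and put $\Gamma=\omega_0/2$. Then $W_{\rm att}-W_{\rm pass}=\Delta_0+p_0-\omega_0/2$, so (8) and Proposition 4.1 give the claim.

The construction uses only $P_\ell$ and $B_k$. Both vanish beyond $t_k$, and both are computed exactly by a recursion over the clock and the number of successes. ∎

### Proof of Proposition 5.1

Let $g_k(t)=\mathbb Ec(t+D_k)-c(t)$. It is nondecreasing because $c$ is convex. For $0\le t\le t_n$ we have $c(t)=c(t+1)=0$, and
$$q_k/2\le g_k(t)\le Cq_k,\qquad g_k(t+1)-g_k(t)\ge q_k/2.\tag{9}$$
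The lower bounds come from the event $D_k>H+N$. For the upper bound, Lemma 3.2 gives
$$g_k(t)\le\frac{\zeta+\lambda_k^{H-t_n}}{1-\lambda_0},\qquad \lambda_k^{H-t_n}\le2x_0\,2^{t_n+N}q_k.$$

Set $U(t)=0$ for $t\ge t_n$. For $k=n+1,\dots,0$ in turn, define
$$r_k=g_k(t_k)+U(t_k)-\mathbb EU(t_k+D_k),$$
and then, for $t=t_k-1,\dots,t_{k-1}$,
$$U(t)=r_k-g_k(t)+\mathbb EU(t+D_k).\tag{10}$$
By the choice of $r_k$, (10) also holds at $t=t_k$. Thus type $k$ has zero slack on its window.

Subtracting consecutive cases of (10) and using (9) shows, by downward induction, that $U$ is nonincreasing and that
$$U(t)-U(t+1)\ge q_k/2\qquad(t_{k-1}\le t<t_k).\tag{11}$$
In particular $r_k\ge q_k/2$.

Next we show that $U(t_k)\le q_k/8$ and $r_k\le2Cq_k$. The first bound is trivial for $k\ge n$, and it implies the second. Together with (10) and (3), the two bounds give, for $1\le k\le n$,
$$U(t_{k-1})\le Gr_k+U(t_k)\le3GCq_k\le q_{k-1}/8.$$
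This completes the induction, and (3) also gives $r_k\le1/2$.

It remains to check the other slacks.

- For type $k$ at $t>t_k$, the slack is at least $g_k(t)-r_k\ge g_k(t_k+1)-g_k(t_k)-U(t_k)\ge3q_k/8$.
- For type $k$ at $t<t_{k-1}$, we have $t\in[t_{j-1},t_j)$ for some $j<k$. By (11) and (3), the slack is at least $q_j/2-2Cq_k\ge q_j/4$.
- For a small job or for stopping at $t<t_n$, the slack is at least $q_n/2$ by (11). Inside their windows it is zero.
- For a small job at $t>t_n+L$, the slack is at least $\zeta/2$, because the duration is 2 with probability $1/2$.

All the expectations reduce to finite sums, because $U$ vanishes beyond $t_n$, $c$ is affine beyond $H+N$, and $\mathbb ED_k=m_k$. The recursion has polynomially many steps, and each multiplies a common denominator by at most $2^{H+N}$. Hence the computation takes polynomial time. ∎

### Proof of Proposition 5.2

Put $\Pi(t,B)=J(t,B)-c(t)$. Since $J(t,B)$ is a sum of $t+N$ entries of the merged list, $\Pi\ge0$.

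For $t\le H$, opening every box gives $\Pi=0$. For $t>H$, we get $\Pi=0$ by leaving closed the $\min(t-H,N)$ boxes with the lowest opening rewards. Forcing one of these boxes open replaces its reward by a price of 1. Therefore
$$\Pi(t,B)=\eta(B)\ \text{ for }t\ge H+N,\qquad\min_{B'\supseteq B}\Pi(t,B')\le\eta(B)\,\mathbf 1\{t>H\}.\tag{12}$$

From any history, each job receives at most two further attempts in expectation. So the expected future bonus is at most $Z$ in absolute value, and we may telescope $U$ and $c$ to obtain
$$\mathbb E[\text{payoff}]=U(0)+\mathbb E\big[\kappa\cdot\text{total bonus}-\text{total slack}-\Pi+\text{refund}\big].\tag{13}$$

**Upper bounds.** Call a move *legal* if it obeys three rules:

- attempts and stopping take place in their windows;
- a box of block $j$ is opened only when $t\ge t_{j-1}$;
- type $k$ is attempted only when no box of a block $j>k$ is open.

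Every legal history has a legal continuation, since stage $k$ has at least $G+1$ jobs. A legal strategy can be followed in the relay game: opening a box of block $k+1$ at time $t_k$ amounts to passing up the optional type-$k$ attempt.

If no window is violated, then only small jobs are attempted after a small job, and a play containing such an attempt ends by $t_e\le H$. So the refund is paid only on paths with a window violation. Total slack minus refund is therefore nonnegative, and on those paths it is at least $\zeta/8\ge2\kappa Z$.

Condition on the history up to and including the choice of the first illegal move. We claim that
$$\mathbb E[\text{total slack}-\text{refund}+\Pi]\ge2\kappa Z.$$
This is clear if the move violates a window.

Otherwise, consider the first move from this one on that is not an opening. Either it violates a window, or it attempts a job of some type $k$ while a box of some block $j>k$ is open. In the latter case the attempt lasts more than $H+N$ with probability $q_k\ge q_{j-1}$. By (12), the conditional expectation of $\Pi$ is then at least $q_{j-1}\eta_j=2\kappa Z$. This proves the claim.

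The future contribution to (13) is thus at most $-\kappa Z$, while any legal continuation contributes at least $-\kappa Z$. We may therefore switch to a legal continuation without loss. If the very first move is illegal, we choose a continuation that passes in stage 0. A legal strategy that does not start with the type-0 job never attempts it. Both upper bounds now follow from (13).

**Lower bounds.** Follow an optimal relay strategy with the given choice in stage 0. If the clock exceeds $H$, end the relay play immediately, since no further bonus is available. Before stopping, open whichever further boxes minimize $\Pi$.

There is no slack. At most $t_n+1$ attempts are made on jobs that are not small. An attempt of type $k$ takes the clock beyond $H$ with probability at most $\lambda_k^{H-t_n}\le Cq_k$, and only blocks $j\le k$ are open at that time. By (12) and (3),
$$\mathbb E\Pi\le(t_n+1)NC\max_{1\le k\le n}q_k\eta_k\le\kappa\Gamma/10.$$
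Substituting in (13) finishes the proof. ∎

### Proof of Proposition 5.3

**Steps after retirement.** For one walk, let $\hat\varphi$ be linear between the two retirement points, and equal to $\varphi$ at and outside them.

At an interior lattice point, $\hat\varphi-\varphi$ is the expected gain from running the walk until it retires. This is nonnegative. The rewards are nonnegative, and for a type-$k$ job at $|y|\le x_k-1$,
$$\varphi(x_k)-\varphi(y)=(x_k-|y|)(w-x_k-|y|)\ge2.\tag{14}$$
Next to a retirement point, $\hat\varphi-\varphi$ is at most $2\delta$: it equals $\delta\rho$ for a filler, $2\delta r$ for a job, and $\delta(\rho+2r/3)$ or $4\delta r/3$ for a box.

The second difference of $\varphi$ is $-2$ wherever $|y|\ge1$. So $\hat\varphi$ is a concave majorant of $\varphi$ on the lattice, with second difference at most $-1$ at the retirement points. Consequently the steps after retirement have nonpositive total expected gain. If at least one such step is certain to be taken, that gain is at most $-1/2$.

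**Part 2.** Let $\tau$ be the number of steps that the policy takes on unretired jobs and boxes. The first steps of fillers gain at most $\delta(\tilde c(T)-\tilde c(\tau))$.

At the end, complete all unfinished attempts, ignoring the budget. This raises $\tau$ to some $\tau'$. We compare the extra gain with the increase in $\delta\tilde c$.

- Completing a type-$k$ attempt gains at least 2, by (14). It takes at most $x_k^2$ steps in expectation, so it raises $\delta\tilde c$ by at most 1 in expectation.
- Completing an attempt on a small job takes one step, with expected gain at least $\delta(1-\eta_n)$. The price of that step is at most $\zeta$ if $\tau'\le H+N$, and at most 1 otherwise.

Thus completion loses nothing in expectation, provided we add $\delta N\eta_n=\delta\zeta/8$ on paths where a small job was attempted and $\tau'>H+N$.

The completed play can be generated by a randomized strategy in the job game. The strategy performs a whole attempt as soon as the policy begins it, and hands the steps to the policy as they are requested. It simulates fillers and retired walks privately. At the end $\tau'=t+|B|$, so $\tau'>H+N$ implies $t>H$, and the refund covers the added amount. Therefore
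$$\text{gain}\le\delta\big(c_*+\mathbb E[\text{payoff}]\big).$$

If $i$ is a job or a box, the first move of this strategy is on $i$. If $s=T$, the strategy stops at once. Proposition 5.2 gives the claim in these cases. If $i$ is a filler that has already been touched, the bound on the gain improves by $1/2$. This lowers the score by $1/(2\delta\kappa)\ge\Gamma$, so the score is at most $\max\{W_{\rm att},W_{\rm pass}\}-\Gamma$.

**Part 1.** Run a window-respecting strategy from Proposition 5.2 step by step, and let $\tau$ be the number of steps it needs. Spend any remaining steps on the best fillers, and cut the strategy off if the budget runs out. Each lost step has expected gain at most $\bar w$, so
$$\text{gain}\ge\delta\big(c_*+\mathbb E[\text{payoff}]\big)-\bar w\,\mathbb E(\tau-T)_+.$$
Now $\tau$ is at most $N+t_e$ plus the longest duration among at most $t_n+1$ attempts on jobs that are not small. By Lemma 3.2 and (4), the subtracted term is at most $\delta\kappa\Gamma/10$. ∎

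### Proof of Theorem 2.1 and Corollary 2.2

**Hardness.** Apply Proposition 3.1 to the walk game of Section 5.3, with an integer $Q$ large enough that the error is at most $\delta\kappa\Gamma/10$. This $Q$ has polynomial bit length, and the fillers ensure $T\le K$.

After a fixed affine change of scale with slope $Q\sqrt{2\pi}/(\delta\kappa)$, the accuracy of every policy is within $\Gamma/10$ of its score. We measure accuracy on this scale.

Follow any rule that returns optimal actions, answering $+1$ as long as it selects untouched fillers. This produces distinct fillers $i_1,\dots,i_s$ and, if $s<T$, a next selection $i$.

An untouched filler has $a=b$, and exchanging $a$ and $b$ for one instance changes neither optimal values nor optimal actions. The same selections are therefore optimal whatever the answers. So some optimal policy has the form in Proposition 5.3(2), with these fillers and this $i$.

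Suppose $\Phi$ is true. The optimum is at least $W_{\rm att}-0.3\Gamma$. A policy of the above form with $i\ne1$ or $s=T$ attains at most $W_{\rm att}-0.9\Gamma$. Hence $i=1$. The first $s+1$ selections do not depend on the answers, so they can be reordered to put instance 1 first. Thus $V_1=V$.

Suppose $\Phi$ is false. The optimum is at least $W_{\rm pass}-0.3\Gamma$. Every policy of the above form with $i=1$ attains at most $W_{\rm pass}-0.9\Gamma$. Hence the rule does not produce $i=1$. Applying this bound with $s=0$ and undoing the change of scale gives
$$V-V_1\ge\gamma:=\frac{\delta\kappa\Gamma}{5Q}.$$

This proves hardness in Theorem 2.1. It also proves Corollary 2.2(1), since the rule produces $i=1$ exactly when $\Phi$ is true. For Corollary 2.2(2), note that $V_1$ is a known convex combination of two optimal values with budget $T-1$. Three values within $\gamma/5$ therefore decide $\Phi$.

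**Membership.** Evaluate the Bellman recursion depth first. It has depth $T$, and maxima and averages do not amplify errors. So it suffices to compute $I(a,b)$ to polynomially many bits in polynomial space.

For $a,b\ge1$, scale $\theta^{a-1}(1-\theta)^{b-1}$ to have maximum 1. The resulting function is unimodal and can be evaluated to the required precision using logarithms. If $a+b>2$, its $(a+b-2)$-th root is concave, so its integral is at least $1/(a+b-1)$. The case $a=b=1$ is trivial. A Riemann sum on $2^p$ points has error $O(2^{-p})$ and can be accumulated in polynomial space. Hence $V$ and $V_1$ can be found within $\gamma/5$ in polynomial space. ∎

### Proof of Corollary 6.1

For part 1, add $T$ workers with reliabilities drawn from $\mathrm{Beta}(M,1)$. Under any policy, the probability that some worker flips a label is at most $T^2/(M+1)$. By coupling, the optimal value is within $KT^2/(M+1)$ of $V$.

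For part 2, with $d\ge3$ classes use the prior $\mathrm{Dir}(a_i,b_i,1/M,\dots,1/M)$. The relative weight of class 1 within the first two classes is $\mathrm{Beta}(a_i,b_i)$. The total weight $\xi_i$ of the other classes is independent of it and has mean at most $d/M$.

One of the other classes can be the true class only if $\xi_i\ge1/3$. The probability that any of them appears as a label or as a true class is therefore at most $(T+3)Kd/M$. By coupling, the optimal value is within $(T+3)K^2d/M$ of $V$.

In both cases, take $M$ exponentially large and apply Corollary 2.2(2). ∎
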